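\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}

\title{How Many Bivariate Binomial Moments Does a Bonferroni-type Inequality Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $(S,T)$ take values in $\{0,\dots,m\}\times\{0,\dots,n\}$, $m,n\ge2$. The bivariate Gumbel and Fr\'echet bounds of Ding and Seneta for $P(S\ge1,T\ge1)$ use $N$ binomial moments and differ by the factor $mn/N$. We show that upper and lower bounds built from any $N\ge3$ binomial moments, of any orders, differ in the worst case by a factor of at least $mn/(N^2(\log N)^C)$, with $C$ an absolute constant. For $N\le\sqrt{mn}$ a rectangle of moments achieves $40mn/N^2$. For $2^{-\min(m,n)}\le\eps\le1/3$, the number of binomial moments needed for worst-case additive accuracy $\eps$ is $\sqrt{mn}\log(1/\eps)$, up to a power of $\log mn$. For power moments, rectangles are far from optimal: when $m=n$, some $O(n^{4/5}\log n)$ of them determine the probability with relative error tending to zero.

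\medskip
\noindent\emph{Keywords:} bivariate binomial moments, Bonferroni-type inequalities, approximate inclusion--exclusion, Markov's inequality, sparse polynomials
\end{abstract}

\section{Introduction}

Ding and Seneta (2015) carried the inequalities of Fr\'echet and Gumbel over to a pair of random variables $(S,T)$ on $\{0,\dots,m\}\times\{0,\dots,n\}$. Their bounds are expressed through the binomial moments
\[
S_{i,j}=E\binom Si\binom Tj .
\]
These are the bivariate Bonferroni sums when $S$ and $T$ count the occurrences in two sets of events. For $P_{(1,1)}=P(S\ge1,T\ge1)$ the bounds are
\begin{equation}\label{FG}
\frac{F_{k,l}}{\binom mk\binom nl}\le P_{(1,1)}\le\frac{F_{k,l}}{\binom{m-1}{k-1}\binom{n-1}{l-1}},
\end{equation}
where $F_{k,l}=E\{\binom mk-\binom{m-S}k\}\{\binom nl-\binom{n-T}l\}$ is a linear combination of the $N=kl$ moments with $1\le i\le k$, $1\le j\le l$. The two sides of (\ref{FG}) are in the ratio $mn/N$.

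M\'adi-Nagy and Pr\'ekopa (2015) use instead the moments in a triangle $i+j\le d$. Ding and Seneta observe in their \S3.5 that the difference in shape hampers comparison. A cost that applies to every shape is the \emph{number} of moments used. We ask how far (\ref{FG}) can be improved with $N$ moments, when both the moments and the form of the bounds may be chosen freely.

Let $m,n\ge2$ and $\Lambda\subset\{0,\dots,m\}\times\{0,\dots,n\}$. Two distributions $P,P'$ of $(S,T)$ \emph{agree on} $\Lambda$ if they have the same $S_{i,j}$ for all $(i,j)\in\Lambda$. Taking suprema over such pairs, with $0/0=1$, put
\[
\rho(\Lambda)=\sup\frac{P_{(1,1)}}{P'_{(1,1)}},\qquad
w(\Lambda)=\sup\big(P_{(1,1)}-P'_{(1,1)}\big).
\]
These are the worst-case ratio and difference of the best upper and lower bounds, linear or not, that can be computed from the moments in $\Lambda$.

For rectangles, the sizes of $\rho$ and $w$ are governed by univariate approximate inclusion--exclusion, developed by Linial and Nisan (1990), Kahn, Linial and Samorodnitsky (1996), and Buhrman, Cleve, de Wolf and Zalka (1999). Products of univariate bounds give a bounded ratio with about $\sqrt{mn}$ moments. For an arbitrary $\Lambda$, however, reduction to one variable shows only that about $\sqrt{\max(m,n)}$ moments are needed. The difficulty is that $N$ scattered indices may occupy $N$ different rows and $N$ different columns.

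We close this gap up to logarithmic factors. Section 2 proves an inequality for the coefficients of a bivariate polynomial with few terms. Section 3 deduces that no set of binomial moments is substantially better than a rectangle of the same size, for either $\rho$ or $w$. Section 4 shows by an example that the corresponding statement for the power moments $ES^iT^j$ is false. The classical facts that we use are collected in Section 5.

Throughout, $C$ denotes a positive absolute constant whose value may change between occurrences. Logarithms are natural unless a base is shown.

\section{A Basic Inequality for Polynomials with Few Terms}

\subsection{The Coefficient Theorem}

For a real polynomial $f(x,y)$, let $[f]_{i,j}$ be the coefficient of $x^iy^j$, and let $|f|_1$ be the sum of the absolute values of the coefficients. Let $\|f\|$ and $\|f\|_2$ be the uniform and $L^2$ norms on $[0,1]^2$. We use the same notation in one variable.

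\begin{theorem}\label{coef}
Let $N\ge3$, and let $p(x,y)$ be a real polynomial of any degree, with at most $N$ non-zero terms and $\|p\|\le1$. For every integer $r$ with $1\le r\le\sqrt N$ there are $i,j$ with $r\le i,j<2r$ such that
\[
|[p]_{i,j}|\le\left(\frac{N(\log N)^C}{r^2}\right)^{2r}.
\]
In particular, $|[p]_{1,1}|\le N^2(\log N)^{2C}$.
\end{theorem}

The proof occupies the rest of this section. We first find a curve of low degree such that, once the terms with exponents on the curve are annihilated, $p$ is close to a polynomial of moderate degree. The annihilation is done by a differential operator. We then show that the operator can be removed again, a factor at a time, while keeping control of the polynomial on regions of the form $xy\le\text{const}$.

For bounded $N$ the theorem follows from Inequality 2 of Section 5. So we take $N$ sufficiently large, and put
\[
L=\log N,\qquad h=1/L,\qquad Q=\lceil L^6\rceil .
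\]
Points of $(0,1]^2$ are written $(x,y)=(e^{-u},e^{-v})$ with $u,v\ge0$, and regions are described in terms of $(u,v)$.

Let $X=x\,\partial/\partial x$ and $Y=y\,\partial/\partial y$. For a function $\varphi$ on pairs of non-negative integers, $\varphi(X,Y)$ is the operator that multiplies $x^iy^j$ by $\varphi(i,j)$. Such operators commute with one another and with the dilations $f\mapsto f(ax,by)$. Define
\[
Z_R(z)=\prod_{k=0}^{R-1}\frac{z-k}{z+k+1},\qquad \cZ_R=Z_R(X)Z_R(Y).
\]
Then $\cZ_R$ annihilates $x^iy^j$ when $\min(i,j)<R$, and $|\cZ_Rf|_1\le|f|_1$. Let $\Pi_R$ be the orthogonal projection of $L^2[0,1]$ onto the polynomials of degree less than $R$. A superscript shows the variable in which it acts. By Identity 1 of Section 5,
\begin{equation}\label{iso}
\|\cZ_Rf\|_2=\|(1-\Pi_R^x)(1-\Pi_R^y)f\|_2 .
\end{equation}

Call $f$ \emph{admissible} if its degree in each variable is at most $2N$. For such $f$, Inequality 1 and (\ref{iso}) give
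\begin{equation}\label{adm}
\|Xf\|,\ \|Yf\|\le8N^2\|f\|,\qquad \|f\|,\ \|\cZ_Rf\|\le(2N+1)^2\|f\|_2 .
\end{equation}
If in addition $f$ has degree at most $D$ in $x$, where $D\ge R$, then
\begin{equation}\label{shrink}
|\cZ_Rf|\le N^Ce^{-R/L^2}\|f\|\quad\text{where } u\ge2\log(D/R)+2h .
\end{equation}
To see this, apply Inequality 3 in the variable $x$. The partial sum is annihilated by $\cZ_R$, and (\ref{adm}) applies to the remainder. The same holds with the variables exchanged.

Finally, let $p_0$ consist of the terms of $p(x/64,y/64)$ of total degree at most $2N$. By Inequality 2, each discarded coefficient is at most $4^{N+1-i-j}\le4^{-N}$ in absolute value. Hence $p_0$ is admissible and $\|p_0\|\le2$. Let $\Lambda_0$ be its set of exponents.

\subsection{Removing a Curve of Exponents}

In this subsection degree means total degree.

\begin{lemma}\label{curve}
For an integer $k\ge2\sqrt N$, let $H_k$ be the greatest common divisor of the real polynomials of degree at most $k$ that vanish on $\Lambda_0$. Then $\deg H_k\le2N/k$, and $H_{k'}$ divides $H_k$ for $k'\ge k$. Every function on $\Lambda_k=\{\lambda\in\Lambda_0:H_k(\lambda)\ne0\}$ is the restriction of a polynomial of degree at most $2k$.
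\end{lemma}

\begin{proof}
The space $I_k$ of these polynomials has dimension at least $\binom{k+2}2-N>0$. If $d=\deg H_k$, its dimension is also at most $\binom{k-d+2}2$. Therefore $N\ge d(2k+3-d)/2\ge dk/2$. Divisibility follows from $I_k\subset I_{k'}$.

Suppose $\Lambda_k$ is not empty. The members of $I_k/H_k$ vanish on $\Lambda_k$ and have no common factor. Choose $F_1\ne0$ among them. Each irreducible factor of $F_1$ divides only a proper subspace of $I_k/H_k$, so some member $F_2$ is coprime to $F_1$. The homogenizations of $F_1,F_2$ have finitely many common complex projective zeros. Choose a real linear form $\ell$ that vanishes at none of them.

By Macaulay's theorem, three ternary forms of degrees $d_1,d_2,d_3$ with no common projective zero generate every form of degree at least $d_1+d_2+d_3-2$. So for $t>2k$, each form of degree $t$ coincides on $\Lambda_k$ with $\ell$ times a form of degree $t-1$. The space of restrictions to $\Lambda_k$ thus stops growing in dimension by degree $2k$. In large degree it contains all functions.
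\end{proof}

\begin{lemma}\label{det}
Let $q$ be admissible, with at most $N$ terms. Suppose that every function on its set of exponents is the restriction of a polynomial of degree at most $d$, where $d\ge1$. Then every coefficient of $q$ is at most $\exp(CdL^2)\|q\|$ in absolute value.
\end{lemma}

\begin{proof}
Let $\|q\|=1$. List the exponents $\lambda_1,\dots,\lambda_\nu$ so that the coefficients satisfy $|c_1|\ge\dots\ge|c_\nu|$, and put $c_{\nu+1}=0$. For a multi-index $\alpha=(\alpha',\alpha'')$ of order at most $2d$, (\ref{adm}) gives
\[
\Big|\sum_{a=1}^\nu c_a\lambda_a^\alpha\Big|=|X^{\alpha'}Y^{\alpha''}q(1,1)|\le N^{Cd}.
\]
Fix $s\le\nu$. By hypothesis there are multi-indices $\alpha_1,\dots,\alpha_s$ of order at most $d$ for which $V=(\lambda_a^{\alpha_b})_{a,b\le s}$ is non-singular. Its entries are integers, so $|\det V|\ge1$. The entries of $V^{\mathsf T}\operatorname{diag}(c_1,\dots,c_s)V$ are sums of the above kind with the terms $a>s$ omitted. They are therefore bounded by $N^{Cd}\max(1,|c_{s+1}|)$. Taking determinants,
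\[
|c_1\cdots c_s|^{1/s}\le N^{Cd}\max(1,|c_{s+1}|).
\]
Let $s_0$ be the number of $a$ with $|c_a|>1$; we may assume $s_0\ge1$. Let $\mu_s$ be the mean of $\log|c_1|,\dots,\log|c_s|$. Then $\mu_{s_0}\le CdL$, and for $s<s_0$
\[
\mu_s-\mu_{s+1}=\frac{\mu_s-\log|c_{s+1}|}{s+1}\le\frac{CdL}{s+1}.
\]
Summing gives $\log|c_1|=\mu_1\le CdL^2$.
\end{proof}

Lemma \ref{curve} is a standard kind of statement about finite sets in the plane; see Eisenbud, Green and Harris (1996) for background. The use of a non-zero integer determinant in Lemma \ref{det} is familiar from Bombieri and Pila (1989).

Let $R_0$ be the power of $Q$ in the interval $(Q^2\sqrt N,Q^3\sqrt N]$. For the rest of this section, $R$ runs through $Q,Q^2,\dots,R_0$. Let $G_R$ be $H_k$ for $k=\lceil2NQ^3/R\rceil$, scaled so that its Mahler measure $\cM(G_R)$ is $1$ (see Inequality 4). Put
\[
d_R=\deg G_R,\qquad p_R(x,y)=\big(G_R(X,Y)p_0\big)(x/e,y/e).
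\]
Lemma \ref{curve}, Inequality 4 and (\ref{adm}) give
\begin{equation}\label{norm}
d_R\le R/Q^3,\qquad \|p_R\|\le\|G_R(X,Y)p_0\|\le2N^{Cd_R}.
\end{equation}
The exponents of $G_R(X,Y)p_0$ lie in $\Lambda_k$, and $d_R\le k$. By the two lemmas its coefficients are at most $\exp(CkL^2)$ in absolute value. Since $k\le3NQ^3/R$, it follows that
\begin{equation}\label{tail}
\sum_{i+j\ge D}|[p_R]_{i,j}|\le Ne^{CkL^2-D}\le e^{-D/2}\quad\text{for all } D\ge NQ^4/R .
\end{equation}

Now put
\[
D_R=2NQ^6/R,\qquad b_R=2\log(D_R/R)+4,
\]
and note that $D_R\ge2R$. Let $f=p_R$ or, if $R\ge Q^2$, $f=p_{R/Q}$. By (\ref{tail}), $f$ is within $e^{-R}$, in the norm $|\cdot|_1$, of its part of degree less than $D_R$. Apply (\ref{shrink}) to that part, and use (\ref{norm}) and $R\ge L^6$. For both choices of $f$ we obtain
\begin{equation}\label{edge}
|\cZ_Rf|\le e^{-R/L^3}\quad\text{where }\max(u,v)\ge b_R .
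\end{equation}

\subsection{Restoring the Curve}

A non-zero differential operator with constant coefficients preserves the convex hull of a compact support. The next lemma is a quantitative form of this fact. Its proof adapts Malgrange's division argument; compare H\"ormander (1983), \S7.3.

\begin{lemma}\label{support}
Let $1\le M\le N$ be an integer, $1\le c\le3L$ and $0<\eps<1$. Let $G$ be a real polynomial of total degree at most $M$ with $\cM(G)=1$. Suppose that $f$ is admissible, $\|f\|\le1$, and
\[
|f|\le\eps\ \text{ where }\max(u,v)\ge c,\qquad |G(X,Y)f|\le\eps\ \text{ where } u+v\ge c .
\]
Then $|f|\le N^{CM}\eps^{1/(4L^2)}$ where $u+v\ge c+2h$.
\end{lemma}

\begin{proof}
In the coordinates $(u,v)$ we have $X=-\partial_u$ and $Y=-\partial_v$. Each of the three assumed bounds holds on a region that is closed under increasing $u$ and $v$. Applying (\ref{adm}) to dilates, we see that each bound persists on its region for derivatives of order $t$, with an extra factor $(8N^2)^t$.

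Let $\chi$ be smooth, supported in $[0,c+h]$ and equal to $1$ on $[h,c]$, with $|\chi^{(t)}|\le(CM/h)^t$ for $t\le2M+3$. For example, convolve the indicator of $[h/2,c+h/2]$ with $2M+3$ copies of a smooth probability density scaled to $|u|\le h/(4M+6)$. Put
\[
\phi(u,v)=\chi(u)\chi(v)f(e^{-u},e^{-v}),\qquad\psi=G(-\partial_u,-\partial_v)\phi .
\]
A point with $u+v>c+h$ either has $\max(u,v)\ge c$, or lies in $(h,c)^2$, where the cutoff is identically $1$. Also $|G|_1\le4^M$. Hence the derivatives of $\psi$ of order at most $M+3$ are bounded by $N^{CM}$ everywhere, and by $N^{CM}\eps$ where $u+v>c+h$.

Define $\Gamma>0$ by $e^{\Gamma(c+h)}=1/\eps$. For $\zeta\in\mathbb C^2$ write $|\zeta|=\max(|\zeta_1|,|\zeta_2|)$ and $\hat\psi(\zeta)=\iint\psi\,e^{\zeta_1u+\zeta_2v}\,du\,dv$. The weight $e^{\Gamma(u+v)}$ is at most $\eps^{-1}$ where $u+v\le c+h$, and at most $\eps^{-2}$ on the whole support. Moreover $e^{u+v}\le N^C$ on the support. Integration by parts therefore gives
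\[
|\hat\psi(\zeta)|\le N^{CM}\eps^{-1}(1+|\zeta|)^{-M-3}\quad\text{if }\operatorname{Re}\zeta_1,\operatorname{Re}\zeta_2\in[\Gamma-1,\Gamma+1].
\]

We have $\hat\psi=G\hat\phi$, and $\hat\phi$ is entire. The sub-mean value inequality for $\log|\hat\phi|$ gives
\[
|\hat\phi(\zeta)|\,\cM\big(G(\zeta+\cdot)\big)\le\max_{|\eta_1|=|\eta_2|=1}|\hat\psi(\zeta+\eta)|.
\]
By Inequality 4, $\cM(G(\zeta+\cdot))\ge(4+4|\zeta|)^{-M}$. Thus $|\hat\phi(\zeta)|\le N^{CM}\eps^{-1}(1+|\zeta|)^{-3}$ when $\operatorname{Re}\zeta_1=\operatorname{Re}\zeta_2=\Gamma$. By Fourier inversion,
\[
|\phi(u,v)|\le N^{CM}e^{\Gamma(c+h-u-v)}.
\]
For $u+v\ge c+2h$ the exponential is at most $\eps^{h/(c+h)}\le\eps^{1/(4L^2)}$. At such a point either $f=\phi$, or $\max(u,v)\ge c$ and $|f|\le\eps$.
\end{proof}

Put $c_R=b_R+2\log Q+6h\log_Q(R_0/R)$. Since $\log_QR_0\le L$, we have
\begin{equation}\label{cR}
4\le b_R\le c_R\le2\log(2NQ^7/R^2)+10\le3L .
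\end{equation}

\begin{lemma}\label{descent}
For $R=Q,Q^2,\dots,R_0$, we have $|\cZ_Rp_R|\le e^{-R/L^3}$ where $u+v\ge c_R$.
\end{lemma}

\begin{proof}
For $R=R_0$ we may take $D=R$ in (\ref{tail}), and this gives $\|\cZ_Rp_R\|\le e^{-R/2}$. Assume the claim for some $R\ge Q^2$, and put $R'=R/Q$.

The polynomial $G=G_R/G_{R'}$ has Mahler measure $1$ and degree at most $M=\lceil R/Q^3\rceil$. The function $f=\cZ_Rp_{R'}$ satisfies $G(X,Y)f=\cZ_Rp_R$, and $\|f\|\le N^{CM}$ by (\ref{adm}) and (\ref{norm}). By (\ref{edge}) and the induction hypothesis, Lemma \ref{support} applies to $f/\max(1,\|f\|)$ with $c=c_R$ and $\eps=e^{-R/L^3}$. Hence
\begin{equation}\label{half}
|\cZ_Rp_{R'}|\le N^{CM}e^{-R/(4L^5)}\le e^{-R'}\quad\text{where }u+v\ge c_R+2h .
\end{equation}
The second inequality uses $R/L^5\ge LR'$, $M\le1+R'/Q^2$ and $R'\ge L^6$.

It remains to replace $\cZ_R$ by $\cZ_{R'}$. Put $\theta=2\log Q+2h$. Since $b_{R'}=b_R+4\log Q$, we have $c_{R'}=c_R+2h+2\theta$. Fix $(u,v)$ with $u+v\ge c_{R'}$. If $\min(u,v)<\theta$, then $\max(u,v)\ge c_{R'}-\theta\ge b_{R'}$, and (\ref{edge}) for $R'$ gives the claim.

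Otherwise let $g(x,y)=p_{R'}(e^{\theta-u}x,e^{\theta-v}y)$. By (\ref{half}), $\|\cZ_Rg\|\le e^{-R'}$. Write
\[
g=\Pi_R^xg+\Pi_R^y(1-\Pi_R^x)g+(1-\Pi_R^x)(1-\Pi_R^y)g .
\]
The first two terms have degree less than $R$ in $x$ and in $y$ respectively, and uniform norms at most $N^C\|p_{R'}\|$. Apply (\ref{shrink}) to them, with $(R',R)$ in place of $(R,D)$. The third term has $L^2$ norm at most $e^{-R'}$ by (\ref{iso}), and we apply (\ref{adm}) to it. With (\ref{norm}), this gives
\[
|\cZ_{R'}g(e^{-\theta},e^{-\theta})|\le N^C\big(e^{-R'/L^2}\|p_{R'}\|+e^{-R'}\big)\le e^{-R'/L^3}.
\]
The left side is $|\cZ_{R'}p_{R'}(e^{-u},e^{-v})|$.
\end{proof}

\subsection{Proof of Theorem \ref{coef}}

Let $R$ be the power of $Q$ with $rQ\le R<rQ^2$. Then $Q\le R\le R_0$ and $d=d_R<r/Q$. By (\ref{norm}), $\|p_R\|\le2e^r$. Choose $(i,j)\in\{r,\dots,r+d\}^2$ to maximize $|G_R(i,j)|$. Lagrange interpolation on this grid gives
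\[
1\le|G_R|_1\le(d+1)^2(1+r+d)^{2d}|G_R(i,j)|\le e^r|G_R(i,j)|.
\]
Put $\gamma=[p_R]_{i,j}=(64e)^{-i-j}G_R(i,j)[p]_{i,j}$. Then $|[p]_{i,j}|\le C^r|\gamma|$, so it suffices to bound $\gamma$.

Let $c=\lceil c_R\rceil$. With $\kappa_i$ as in Identity 2, define
\begin{align*}
W(u,v)&=e^{iu+jv}\big[\Pi_R^x\Pi_R^y\,p_R(e^{-u}x,e^{-v}y)\big]_{i,j}\\
&=\sum_{s,t}[p_R]_{s,t}\,\kappa_i(s)\kappa_j(t)\,e^{(i-s)u+(j-t)v}.
\end{align*}
We need three estimates on the square $0\le u,v\le c$.

(a) \emph{If $u+v\le c+1$, then $|W|\le e^{rc}Q^{Cr}$.} The projected polynomial has uniform norm at most $R^2\|p_R\|$, by Inequality 1. The same inequality gives
\[
|W|\le e^{(r+d)(c+1)}(eR/i)^{2i}(eR/j)^{2j}R^2\cdot2e^r .
\]
Now use $d(c+1)\le r$, $R<rQ^2$ and $r\le i,j<2r$.

(b) \emph{If $u+v\ge c$, then $|\partial_u\partial_vW|\le1$.} By Identity 2,
\[
\partial_u\partial_vW=\frac{e^{iu+jv}}{Z_R'(i)Z_R'(j)}\,\cZ_Rp_R(e^{-u},e^{-v}).
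\]
The first factor is at most $N^{Cr}$ in absolute value. The second is at most $e^{-rL^3}$, by Lemma \ref{descent}.

(c) $|W(c,c)-\gamma|\le1$. The term $(s,t)=(i,j)$ of the sum equals $\gamma$. Every other non-zero term has $s=i$ or $s\ge R$, has $t=j$ or $t\ge R$, and has $\max(s,t)\ge R$. For these terms we claim that
\[
|[p_R]_{s,t}|\,e^{-c(s+t)}\le N^{Cr}e^{-R}.
\]
If $s+t\ge D_R$, this follows from (\ref{tail}). Otherwise apply Inequality 1 to the part of $p_R$ of degree less than $D_R$. As $e^{-c}\le(R/(e^2D_R))^2$, the left side is at most
\[
(2e^r+1)\big(R/(es)\big)^{2s}\big(R/(et)\big)^{2t}\le N^{Cr}e^{-2R},
\]
which proves the claim. There are at most $N$ terms, and $|\kappa_i(s)\kappa_j(t)|e^{c(i+j)}\le N^{Cr}$. Since $R\ge rL^6$, (c) follows.

Integrate $\partial_u\partial_vW$ over the rectangles $[t,t+1]\times[c-t,c]$, $t=0,\dots,c-1$, and add. By (b),
\[
\Big|W(c,c)-W(0,c)-\sum_{t=0}^{c-1}\big(W(t+1,c-t)-W(t,c-t)\big)\Big|\le c^2 .
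\]
Estimate (a) covers every point here except $(c,c)$. With (c) we get
\[
|\gamma|\le1+c^2+(2c+1)e^{rc}Q^{Cr}.
\]
By (\ref{cR}), $e^c\le C(NQ^5/r^2)^2$. Since $Q=\lceil L^6\rceil$, the theorem follows. \qed

\section{Best Possible Bounds from $N$ Binomial Moments}

Let $\cV(\Lambda)$ be the space of functions on $\{0,\dots,m\}\times\{0,\dots,n\}$ of the form
\[
f(s,t)=\sum_{(i,j)\in\Lambda\cup\{(0,0)\}}a_{i,j}\binom si\binom tj ,
\]
and put $a_{i,j}=0$ for the other indices. Then $a_{i,j}$ is the forward difference of $f$ of order $(i,j)$ at the origin. As in the method of polynomials (see Galambos and Simonelli (1996)), take $S$ and $T$ independent and binomial, with parameters $(m,x)$ and $(n,y)$. This gives
\begin{equation}\label{bern}
p(x,y)=Ef(S,T)=\sum a_{i,j}\binom mi\binom njx^iy^j,\qquad\|p\|\le\max|f| .
\end{equation}
The polynomial $p$ has at most $|\Lambda|+1$ terms.

\subsection{The Ratio of the Bounds}

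\begin{theorem}\label{ratio}
Let $m,n\ge2$ and $N\ge3$. Every $\Lambda$ with $|\Lambda|\le N$ satisfies
\[
\rho(\Lambda)\ge\frac{mn}{N^2(\log N)^C}.
\]
If $N\le\sqrt{mn}$, then some rectangle $\Lambda=\{1,\dots,k\}\times\{1,\dots,l\}$ with $kl\le N$ satisfies $\rho(\Lambda)\le40mn/N^2$.
\end{theorem}

\begin{proof}
By (\ref{bern}) and Theorem \ref{coef} with $r=1$, every $f\in\cV(\Lambda)$ satisfies
\[
|f(1,1)-f(1,0)-f(0,1)+f(0,0)|\le\eta\max|f|,\qquad\eta=\frac{N^2(\log N)^C}{mn}.
\]
By the Hahn--Banach theorem, this mixed difference is represented on $\cV(\Lambda)$ by a signed measure $\sigma=\sigma^+-\sigma^-$ of total variation at most $\eta$. Constants belong to $\cV(\Lambda)$, so $\sigma^+$ and $\sigma^-$ have a common mass $\tau\le\eta/2$. Writing $\delta$ for a point mass, the distributions
\begin{equation}\label{pair}
P=\frac{\delta_{(0,0)}+\delta_{(1,1)}+\sigma^-}{2+\tau},\qquad
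P'=\frac{\delta_{(1,0)}+\delta_{(0,1)}+\sigma^+}{2+\tau}
\end{equation}
agree on $\Lambda$. They have $P_{(1,1)}\ge1/(2+\tau)$ and $P'_{(1,1)}\le\tau/(2+\tau)$. Hence $\rho(\Lambda)\ge2/\eta$.

The second assertion comes from multiplying two univariate approximations of Linial and Nisan (1990). Let $\cT_k$ be the Chebyshev polynomial, and put
\[
\beta=\cT_k\Big(\frac{m+1}{m-1}\Big)\ge1+\frac{2k^2}{m-1},\qquad
q_{m,k}(s)=1-\frac1\beta\,\cT_k\Big(\frac{m+1-2s}{m-1}\Big).
\]
Then $q_{m,k}(0)=0$, and $|q_{m,k}-1|\le1/\beta$ on $[1,m]$. Also $(\beta+1)/(\beta-1)\le1+m/k^2$. The moments in the $k\times l$ rectangle $\Lambda$ determine $Eq_{m,k}(S)q_{n,l}(T)$, so
\begin{equation}\label{rect}
\rho(\Lambda)\le(1+m/k^2)(1+n/l^2).
\end{equation}
Take $k=\min(N,\lceil\sqrt m\rceil)$ and $l=\lfloor N/k\rfloor$. Then $k^2\le4m$, $l^2\le n$ and $kl\ge N/2$. So (\ref{rect}) is at most $10mn/(kl)^2\le40mn/N^2$.
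\end{proof}

When $\eta$ is small, the events $\{S\ge1\}$ and $\{T\ge1\}$ almost coincide under the first distribution in (\ref{pair}), and are almost complementary under the second. The moments in $\Lambda$ cannot tell these two situations apart.

\subsection{The Difference of the Bounds}

\begin{theorem}\label{width}
Let $m,n\ge2$ and $2^{-\min(m,n)}\le\eps\le1/3$. The least size $N_\eps$ of a set $\Lambda$ with $w(\Lambda)\le\eps$ satisfies
\[
\frac{\sqrt{mn}\,\log(1/\eps)}{(\log mn)^C}\le N_\eps\le C\sqrt{mn}\,\log(1/\eps).
\]
\end{theorem}

\begin{proof}
Let $J$ be the indicator of $\{s\ge1,t\ge1\}$. A signed measure of total variation $2$ that annihilates $\cV(\Lambda)$ is a difference of two distributions agreeing on $\Lambda$. By duality, $w(\Lambda)$ is twice the uniform distance from $J$ to $\cV(\Lambda)$.

Suppose that $w(\Lambda)\le\eps$ and $|\Lambda|=N$. Choose $f\in\cV(\Lambda)$ with $|f-J|\le\eps/2$. Taking forward differences,
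\[
|a_{i,j}-(-1)^{i+j}|\le2^{i+j-1}\eps\qquad(1\le i\le m,\ 1\le j\le n).
\]
Put $r=\max(1,\lfloor\frac14\log_2(1/\eps)\rfloor)$. Either $r=1$, or $4r\le\min(m,n)$ and $2^{4r}\eps\le1$. In both cases $|a_{i,j}|\ge1/3$ for $1\le i,j<2r$, and in particular $r^2\le N$. Also $\binom mi\binom nj\ge(mn/r^2)^r$ for $r\le i,j<2r$. Since $\max|f|\le7/6$, Theorem \ref{coef} applied to (\ref{bern}) gives
\[
\frac13\Big(\frac{mn}{r^2}\Big)^r\le\frac76\left(\frac{(N+2)(\log(N+2))^C}{r^2}\right)^{2r}.
\]
Hence $(N+2)(\log(N+2))^C\ge r\sqrt{mn}/2$. As $1\le N\le(m+1)(n+1)$, the lower bound follows.

For the upper bound we use a theorem of Buhrman et al.\ (1999); see also de Wolf (2008), Theorem 1. For $0<\eps'\le1/3$ there is a polynomial of degree at most $\min(m,C\sqrt{m\log(1/\eps')})$ that is within $\eps'$ of the indicator of $\{s\ge1\}$ on $\{0,\dots,m\}$. With $\eps'=\eps/6$, the product of such polynomials in $s$ and in $t$ is within $\eps/2$ of $J$. It lies in $\cV(\Lambda)$ for a rectangle $\{0,\dots,k\}\times\{0,\dots,l\}$ of the required size.
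\end{proof}

\subsection{Comparison}

For $3\le N\le\sqrt{mn}$, the ratio $mn/N$ in (\ref{FG}) can be reduced to order $mn/N^2$. Theorem \ref{ratio} shows that no other choice of binomial moments gains more than a further power of $\log N$. A triangle $i+j\le d$ contains a square of side $\lfloor d/2\rfloor$. By (\ref{rect}) it is therefore optimal in the same sense when $4\le d^2\le\min(m,n)$.

The upper estimates in Theorems \ref{ratio} and \ref{width} are direct consequences of known univariate results. The new part is the lower estimates, which hold for every index set. The optimality results of Galambos and Xu (1993), Chen (1998), and M\'adi-Nagy and Pr\'ekopa (2015) concern a set of moments fixed in advance.

In one variable, comparison theorems for M\"untz polynomials (see Borwein and Erd\'elyi (1995)) bound the linear coefficient of an $N$-term polynomial by $CN^2$ times its norm. Used once in each variable, they give $N^4$ where Theorem \ref{coef} gives $N^2(\log N)^C$. The related qualitative question, of which sets of monomials span a dense subspace, is the multivariate M\"untz problem; see Kro\'o (1994). Chattopadhyay, Dahiya and Lovett (2025) bound the number of monomials needed to approximate a Boolean function. In the present language they count individual intersection probabilities, whereas we count Bonferroni sums.

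\section{An Example with Power Moments}

Suppose an index set is closed under decreasing either coordinate, as full rectangles and triangles are. Then its power moments $ES^iT^j$ and its binomial moments carry the same information. By Theorem \ref{ratio}, when $m=n$ such a set needs at least $n/(\log n)^C$ members to determine $P_{(1,1)}$ within a factor $2$. Other sets of power moments do much better.

\begin{theorem}\label{power}
Let $m=n$ be sufficiently large. There is a polynomial $f(s,t)$ with at most $Cn^{4/5}\log n$ monomials such that, for every distribution of $(S,T)$,
\[
|Ef(S,T)-P_{(1,1)}|\le\frac7{\log n}\,P_{(1,1)} .
\]
\end{theorem}

\begin{proof}
Put $I=\lceil n^{1/5}\rceil$ and $D=\lceil n^{4/5}\log n\rceil$, and let
\[
\Psi(z)=\frac6{z(z+1)(z+2)(z+3)}\prod_{k=1}^D\frac{k+z}{k-z}\prod_{k=1}^I\frac{k+z}{k-z}.
\]
For $0<\xi\le1$, the residues of $\xi^z\Psi(z)$ in $\operatorname{Re}z>-1/2$ sum to $1-A(\xi)-B(\xi)\log\xi$. Here $A$ and $B$ are real polynomials without constant term, of degrees at most $D$ and $I$.

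On the line $\operatorname{Re}z=-1/2$ we have $|k+z|=|k-1-z|$. Both products therefore telescope in modulus, and $|\Psi(z)|\le6/(DI|z|^2)$. Integrating along this line gives
\begin{equation}\label{AB}
|1-A(\xi)-B(\xi)\log\xi|\le\frac6{DI\sqrt\xi}\le\frac6{\log n}\qquad(n^{-2}\le\xi\le1).
\end{equation}
From the double pole at $z=i$,
\[
|[B]_i|\le\frac{(D+i)!}{(D-i)!}\,\frac{(I+i)!}{(I-i)!}\le(2D)^{4i},
\]
so $|B|_1\le n^{5I}$.

Next we approximate the logarithm at the integers. Put $d=\lceil4\sqrt{nI}\log n\rceil$ and
\[
\omega(s)=\prod_{k=1}^I\Big(1-\frac sk\Big)\cdot\cT_d\Big(\frac{n+I-2s}{n-I}\Big)\Big/\cT_d\Big(\frac{n+I}{n-I}\Big).
\]
The denominator is at least $\frac12e^{2d\sqrt{I/n}}\ge\frac12n^{8I}$. Hence $|\omega(s)|\le2n^{-7I}$ for $s=1,\dots,n$. The zeros of $\omega$ are all positive and include $1$, and $\omega(0)=1$. So $\omega(-a)\ge1+a$ for $a\ge0$. For $s>0$ define
\[
\ell(s)=\int_0^\infty\Big(\frac1{1+a}-\frac{1-\omega(s)/\omega(-a)}{s+a}\Big)da
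=\log s+\omega(s)\int_0^\infty\frac{da}{(s+a)\,\omega(-a)} .
\]
The first integrand is a polynomial in $s$ of degree less than $I+d$, and therefore so is $\ell$. The second expression gives $|\ell(s)-\log s|\le2n^{-7I}$ for $s=1,\dots,n$.

Now let
\[
f(s,t)=A(st/n^2)+B(st/n^2)\big(\ell(s)+\ell(t)-2\log n\big).
\]
It vanishes when $st=0$. On $\{1,\dots,n\}^2$, (\ref{AB}) gives $|f-1|\le6/\log n+4n^{-2I}\le7/\log n$. It has at most $D+2I(I+d)\le Cn^{4/5}\log n$ monomials. Taking expectations completes the proof.
\end{proof}

Contour integrals of this kind are standard for M\"untz polynomials; see Newman (1976). Polynomials of the type of $\omega$ go back to Kahn, Linial and Samorodnitsky (1996). The saving here comes from the identity $\log st=\log s+\log t$, which lets a few rows and columns of moments double the first $I$ exponents on the diagonal.

\section{Auxiliary Identities and Inequalities}

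The facts below are classical or elementary. For those on polynomials in one variable, see Borwein and Erd\'elyi (1995). Here $g$ is a real polynomial in one variable.

\medskip\noindent{\bf Identity 1} \ $\|g-\Pi_Rg\|_2=\|Z_R(X)g\|_2$.

\begin{proof}
The Legendre polynomial $L_k$ on $[0,1]$ has $\|L_k\|_2^2=1/(2k+1)$ and $\int_0^1x^sL_k\,dx=Z_k(s)/(s+k+1)$. Since
\[
(s+k+1)(t+k+1)-(s-k)(t-k)=(2k+1)(s+t+1),
\]
the inner product of $(1-\Pi_R)x^s$ and $(1-\Pi_R)x^t$ is
\[
\frac1{s+t+1}-\sum_{k<R}\frac{Z_k(s)Z_k(t)-Z_{k+1}(s)Z_{k+1}(t)}{s+t+1}=\frac{Z_R(s)Z_R(t)}{s+t+1}.
\]
This is the inner product of $Z_R(X)x^s$ and $Z_R(X)x^t$. Multiplying two such identities gives (\ref{iso}).
\end{proof}

\noindent{\bf Identity 2} \ For integers $0\le i<R$ and $s\ge0$,
\[
[\Pi_Rx^s]_i=\kappa_i(s):=\frac{Z_R(s)}{(s-i)Z_R'(i)},
\]
where $\kappa_i(i)=1$. Moreover,
\[
\frac1{|Z_R'(i)|}=\frac{(R+i)!}{i!^2(R-1-i)!}\le(2R)^{2i+1}.
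\]

\begin{proof}
By the Legendre expansion, $[\Pi_Rx^s]_i$ is a polynomial in $s$ of degree less than $R$, divided by $(s+1)\cdots(s+R)$. So is $\kappa_i(s)$, and the two agree at $s=0,\dots,R-1$. The value of $Z_R'(i)$ is read off from the definition of $Z_R$.
\end{proof}

\noindent{\bf Inequality 1} \ If $\deg g\le D$ and $i\ge1$, then
\[
\|g'\|\le2D^2\|g\|,\qquad|[g]_i|\le\frac{(2D)^{2i}}{(2i)!}\|g\|\le\Big(\frac{eD}i\Big)^{2i}\|g\|,\qquad\|g\|\le(D+1)\|g\|_2 .
\]
The first two follow from the inequalities of A.~A.~Markov and V.~A.~Markov. The third follows from the Legendre expansion.

\medskip\noindent{\bf Inequality 2} \ If $p(x,y)$ has at most $N$ terms, then $|[p]_{i,j}|\le4^{N+1}16^{i+j}\|p\|$.

\begin{proof}
By M\"untz's formula, the $L^2[0,1]$ distance from $x^i$ to the span of other powers $x^k$, $k\in K$, is $(2i+1)^{-1/2}\prod_{k\in K}|i-k|/(i+k+1)$. Let $|K|\le N$. Treating $k<i$ and $k>i$ separately, the reciprocal of this distance is at most
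\[
\sqrt{2i+1}\binom{2i}i\binom{2i+1+N}N\le2^{4i+N+1}.
\]
Apply the resulting coefficient bound in $x$ and then in $y$.
\end{proof}

\noindent{\bf Inequality 3} \ Let $\deg g\le D$, let $1\le R\le D$ be an integer, and let $0<h\le1/2$ and $0<a\le e^{-2h}(R/D)^2$. On $[0,1]$, the polynomial $g(ax)$ differs from its Chebyshev partial sum of degree $R-1$ by at most $2h^{-1}e^{-Rh^2}\|g\|$.

\begin{proof}
Let $E_h=\{\sin\varphi:|\operatorname{Im}\varphi|\le h\}$, the filled ellipse with semi-axes $\cosh h$ and $\sinh h$. Comparing semi-axes shows that $\sqrt aE_h\subset E_{h'}$ for $h'=\sqrt a\sinh h$. Bernstein's lemma gives $|g(t^2)|\le e^{2Dh'}\|g\|$ on $E_{h'}$, and
\[
2Dh'\le R(1-e^{-2h})\le R(2h-h^2).
\]
So the coefficient of $\cos2k\varphi$ in $g(a\sin^2\varphi)$ is at most $2e^{R(2h-h^2)-2kh}\|g\|$ in absolute value. Sum over $k\ge R$.
\end{proof}

\noindent{\bf Inequality 4} \ Let $G\ne0$ be a complex polynomial in two variables, of total degree at most $M$. Its Mahler measure $\cM(G)$ is the geometric mean of $|G|$ over the unit torus, and is multiplicative. Mahler (1962) showed that
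\[
\cM(G)\le|G|_1\le4^M\cM(G).
\]
The binomial theorem gives $|G|_1\le(1+|\zeta|)^M|G(\zeta+\cdot)|_1$. Hence
\[
\cM(G(\zeta+\cdot))\ge(4+4|\zeta|)^{-M}\cM(G).
\]

\section{Conclusion}

Up to logarithmic factors, and in the ranges stated in Theorems \ref{ratio} and \ref{width}, rectangles are the most economical sets of binomial moments for bounding $P(S\ge1,T\ge1)$ in the worst case. For power moments they are not. The constants obtained are large, so the results say nothing useful about very small $N$. We do not know whether the logarithmic factors can be removed, whether the exponent $4/5$ in Theorem \ref{power} is best possible, or whether the lower bounds extend to three or more counting variables.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}\setlength{\itemsep}{0pt}}
\item Bombieri, E. and Pila, J. (1989). The number of integral points on arcs and ovals. \emph{Duke Math. J.} 59, 337--357.
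\item Borwein, P. and Erd\'elyi, T. (1995). \emph{Polynomials and Polynomial Inequalities}. Springer.
\item Buhrman, H., Cleve, R., de Wolf, R. and Zalka, C. (1999). Bounds for small-error and zero-error quantum algorithms. \emph{Proc. 40th IEEE FOCS}, 358--368.
\item Chattopadhyay, A., Dahiya, Y. and Lovett, S. (2025). Exact versus approximate representations of Boolean functions in the De Morgan basis. arXiv:2507.13963.
\item Chen, T. (1998). Optimal lower bounds for bivariate probabilities. \emph{Adv. Appl. Probab.} 30.
\item de Wolf, R. (2008). A note on quantum algorithms and the minimal degree of $\varepsilon$-error polynomials for symmetric functions. arXiv:0802.1816.
\item Ding, Q. and Seneta, E. (2015). Bivariate binomial moments and Bonferroni-type inequalities. arXiv:1511.06640.
\item Eisenbud, D., Green, M. and Harris, J. (1996). Cayley--Bacharach theorems and conjectures. \emph{Bull. Amer. Math. Soc.} 33, 295--324.
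\item Galambos, J. and Simonelli, I. (1996). \emph{Bonferroni-type Inequalities with Applications}. Springer.
\item Galambos, J. and Xu, Y. (1993). Some optimal bivariate Bonferroni-type bounds. \emph{Proc. Amer. Math. Soc.} 117, 523--528.
\item H\"ormander, L. (1983). \emph{The Analysis of Linear Partial Differential Operators I}. Springer.
\item Kahn, J., Linial, N. and Samorodnitsky, A. (1996). Inclusion-exclusion: exact and approximate. \emph{Combinatorica} 16, 465--477.
\item Kro\'o, A. (1994). A geometric approach to the multivariate M\"untz problem. \emph{Proc. Amer. Math. Soc.} 121, 199--208.
\item Linial, N. and Nisan, N. (1990). Approximate inclusion-exclusion. \emph{Combinatorica} 10, 349--365.
\item M\'adi-Nagy, G. and Pr\'ekopa, A. (2015). Bivariate Bonferroni-type inequalities based on multivariate Lagrange interpolation. As discussed in Ding and Seneta (2015), \S3.5.
\item Mahler, K. (1962). On some inequalities for polynomials in several variables. \emph{J. London Math. Soc.} 37, 341--344.
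\item Newman, D. J. (1976). Derivative bounds for M\"untz polynomials. \emph{J. Approx. Theory} 18, 360--362.
\end{list}

\end{document}
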